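# The exact step-size condition for a parallel backward–forward method for systems of variational inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a parallel method in which each of $m$ processors projects onto a closed convex set and then takes a step $\lambda_n$ along an inverse strongly monotone operator. The results are averaged with fixed weights. We assume that the $m$ variational inequalities have a common solution or, more generally, that the averaged problem has a solution with Lagrange multipliers. Let the steps be nonincreasing, non-summable and tend to zero, and let the Hilbert space have dimension at least four. We prove that the iterates converge weakly to a solution of every such problem if and only if the sums of $\lambda_n^2$ over the windows $\sigma^2\le\lambda_n\le\sigma$ are uniformly bounded. Thus $(n\log n)^{-1/2}$ is admissible although it is not square summable, whereas $n^{-1/2}(\log n)^{-p}$ with $0\le p<1/2$ can produce unbounded iterates. With Halpern anchor weights satisfying $\gamma_n=o(\lambda_n)$ and $\sum\gamma_n=\infty$, a discounted form of the condition characterizes strong convergence to the solution nearest the anchor.

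## 1. Introduction

For a closed convex subset $D$ of a real Hilbert space $\mathcal H$ and an operator $A:\mathcal H\to\mathcal H$, write
$$VI(A,D)=\{z\in D:\ \langle Az,x-z\rangle\ge0\ \text{ for all }x\in D\}.$$
Let $C_1,\dots,C_m$ be nonempty closed convex sets with metric projections $P_1,\dots,P_m$. Let $F_1,\dots,F_m:\mathcal H\to\mathcal H$ be $\kappa$-inverse strongly monotone ($\kappa$-ism) for some $\kappa>0$, that is,
$$\langle F_ix-F_iy,x-y\rangle\ge\kappa\|F_ix-F_iy\|^2\qquad(x,y\in\mathcal H).$$
Censor, Gibali and Reich [8] considered the problem of finding a point of
$$\mathcal F=\bigcap_{i=1}^m VI(F_i,C_i),$$
and solved it by averaging the forward–backward operators $P_i(I-\lambda F_i)$.

Building on the hybrid steepest-descent method of Yamada [17] and on work of Tian and Jiang [16], Eslamian [9] proposed the opposite order, together with an anchor $\nu$ in the manner of Halpern [10]. For fixed weights $w_i>0$ with $\sum w_i=1$ and a common step sequence, his algorithm is
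$$y_n=G_{\lambda_n}x_n,\qquad x_{n+1}=\gamma_n\nu+(1-\gamma_n)y_n,\qquad G_\lambda=\sum_{i=1}^m w_i(I-\lambda F_i)P_i. \tag{1}$$

**Theorem 1.1** (a case of [9, Theorem 3.3]). *Let $m\ge2$ and $Z=\bigcap_i(C_i\cap F_i^{-1}(0))\ne\emptyset$. Suppose that $\{\lambda_n\}$ lies in a compact subset of $(0,2\kappa)$, $\gamma_n\in(0,1)$, $\gamma_n\to0$ and $\sum\gamma_n=\infty$. Then $x_n\to P_Z\nu$.*

Theorem 4.2 of [9] asserts convergence to $P_{\mathcal F}\nu$ under the weaker hypothesis $\mathcal F\neq\emptyset$, but this is not correct. For $\mathcal H=\mathbb R$, $C_1=C_2=[0,\infty)$, $F_1=F_2\equiv1$ and $\lambda_n=\lambda$, one has $\mathcal F=\{0\}$ and $x_n\to-\lambda$. In general, if $\gamma_n\to0$ and $x_n\to z\in\mathcal F$ with $\sum w_iF_iz\ne0$, then (1) forces $\lambda_n\to0$.

We therefore ask: *for exactly which vanishing steps does (1) solve every consistent system?*

We answer this in a wider setting. Put $F=\sum w_iF_i$, $C=\bigcap C_i$ and $S=VI(F,C)$, and denote normal cones by $N_{C_i}$. Our only hypothesis on the problem is the existence of multipliers:
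$$0\in Fz^\circ+N_{C_1}(z^\circ)+\dots+N_{C_m}(z^\circ)\quad\text{for some }z^\circ\in C. \tag{M}$$
If $\mathcal F\ne\emptyset$, then (M) holds and $S=\mathcal F$, with no regularity assumption on the intersection (Lemma 2.2). Condition (M) also holds whenever $S\neq\emptyset$ and $N_C=\sum N_{C_i}$.

Earlier work on vanishing steps points to the condition $\sum\lambda_n^2<\infty$. It occurs in Passty's ergodic theorem [13]. Penalty methods, which allow more general operators than ours, are usually analysed under the summability condition of Attouch and Czarnecki [2]; see [3,7,14] and, recently, [5,6]. For the penalty $\Psi=\frac12\sum w_i\operatorname{dist}(\cdot,C_i)^2$ underlying (1), that condition requires
$$\sum_n\big(\Psi^*(-\lambda_nFz)-\sigma_C(-\lambda_nFz)\big)<\infty\qquad(z\in S),$$
where $\sigma_C$ is the support function of $C$. Since $\Psi\le\frac12\operatorname{dist}(\cdot,C)^2$, it forces $\sum\lambda_n^2<\infty$ as soon as $Fz\neq0$. Related anchored schemes have been analysed under a linear error bound together with $\lambda_n^2=o(\gamma_n)$; see, e.g., [18].

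The exact condition turns out to be strictly weaker. Put $\pi_{j,n}=\prod_{l=j}^n(1-\gamma_l)$ and consider
$$\Lambda:=\sup_{n\ge0,\ 0<\sigma<1}\ \sum_{\substack{j\le n\\ \sigma^2\le\lambda_j\le\sigma}}\pi_{j,n}\lambda_j^2<\infty. \tag{W}$$
Let the steps be nonincreasing, non-summable and tend to zero. We show that (W) implies weak convergence to a point of $S$ when $\gamma_n\equiv0$. It implies strong convergence to $P_S\nu$ when $\gamma_n=o(\lambda_n)$ and $\sum\gamma_n=\infty$.

If (W) fails, there is a consistent system on two cones in $\mathbb R^4$ whose iterates are unbounded. There is also one with affine operators on two subspaces of $\ell^2$. To our knowledge, neither condition (W) nor the resulting critical step $(n\log n)^{-1/2}$ has appeared before.

The convergence proof compares the iterates with a path of finite length, an idea familiar from Attouch and Cominetti [1]. Our path is chosen on doubly exponential scales, so that the errors in successive windows telescope. The finite-dimensional counterexample uses interpolation by Kirszbraun's theorem, as in [15].

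## 2. Preliminaries

Weak convergence is denoted by $\rightharpoonup$, and $t^+=\max\{t,0\}$. We use the following standard facts; see [4].

- A $\kappa$-ism operator $A$ is $1/\kappa$-Lipschitz, and $I-\lambda A$ is nonexpansive for $0\le\lambda\le2\kappa$. Moreover, $A$ is $1$-ism if and only if $2A-I$ is nonexpansive.
- (Kirszbraun [11]) A nonexpansive map from a subset of a Euclidean space into that space has a nonexpansive extension to the whole space.
- (Opial [12]) Suppose that $S\ne\emptyset$, that $\|x_n-z\|$ converges for every $z\in S$, and that all weak cluster points of $\{x_n\}$ lie in $S$. Then $\{x_n\}$ converges weakly to a point of $S$.

Set
$$g(x)=\Big(\sum_i w_i\operatorname{dist}(x,C_i)^2\Big)^{1/2},\qquad \Psi=\tfrac12g^2,\qquad T=\sum_iw_iP_i=I-\nabla\Psi .$$
The function $g$ is convex and continuous, and its zero set is $C$. The operator $T$ is nonexpansive, and firm nonexpansiveness of the projections gives
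$$\|Tx-z\|^2\le\|x-z\|^2-g(x)^2\qquad(x\in\mathcal H,\ z\in C). \tag{2}$$

The first lemma follows by induction.

**Lemma 2.1.** *Let $\gamma_j\in[0,1)$ and $\tau_j\ge0$. If real numbers satisfy $D_{j+1}\le(1-\gamma_j)(D_j+a_j)+\gamma_jK+\tau_j$ for $N\le j\le n$, then*
$$D_{n+1}\le\pi_{N,n}D_N+(1-\pi_{N,n})K+\sum_{j=N}^n\pi_{j,n}a_j+\sum_{j=N}^n\tau_j .$$

**Lemma 2.2.** *Assume (M), and put $v_i=F_iz^\circ$ and $\ell(x)=\langle Fz^\circ,x-z^\circ\rangle$. There is $V\ge0$ such that $\ell\ge-Vg$ on $\mathcal H$, and*
$$S=\{x\in C:\ \ell(x)=0\ \text{ and }\ F_ix=v_i\text{ for all }i\}\ne\emptyset .$$
*If $\mathcal F\neq\emptyset$, then (M) holds and $S=\mathcal F$.*

**Proof.** Write $-Fz^\circ=\sum w_ia_i$ with $a_i\in N_{C_i}(z^\circ)$. Then
$$\langle a_i,x-z^\circ\rangle\le\langle a_i,x-P_ix\rangle\le\|a_i\|\operatorname{dist}(x,C_i),$$
so $V=(\sum w_i\|a_i\|^2)^{1/2}$ works. In particular $\ell\ge0$ on $C$.

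If $x\in S$, then
$$0\ge\langle Fx,x-z^\circ\rangle\ge\ell(x)+\kappa\sum w_i\|F_ix-v_i\|^2,$$
and every term on the right must vanish. Conversely, if $x\in C$, $\ell(x)=0$ and $F_ix=v_i$ for all $i$, then $\langle Fx,c-x\rangle=\ell(c)\ge0$ for $c\in C$. Thus $x\in S$; in particular $z^\circ\in S$.

If $z^\circ\in\mathcal F$, then $-v_i\in N_{C_i}(z^\circ)$, which gives (M), and clearly $\mathcal F\subset S$. For $x\in S$, the nonnegative numbers $w_i\langle v_i,x-z^\circ\rangle$ have sum $\ell(x)=0$, so each is zero. Hence $\langle F_ix,c-x\rangle=\langle v_i,c-z^\circ\rangle\ge0$ for $c\in C_i$, and $x\in\mathcal F$. $\square$

The set $S$ is closed and convex, since $F$ is monotone and continuous. In the rest of this section we assume (M). For $\lambda>0$, define the continuous convex function
$$E_\lambda(x)=\frac{g(x)^2}{\lambda^2}+\frac{2\ell(x)}{\lambda}+V^2\ \ge\ \Big(\frac{g(x)}\lambda-V\Big)^2\ge0 .$$
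Let $z\in S$. Since $g$ is convex, $\ell$ is affine and both vanish at $z$, we have $E_\lambda(z)=V^2$ and
$$E_\mu\Big(z+\frac\mu\lambda(x-z)\Big)\le E_\lambda(x)\qquad(0<\mu\le\lambda). \tag{3}$$

Given $x$ and $\lambda$, put $y=G_\lambda x$, $q_i=P_ix$ and $\rho=(\sum w_i\|y-q_i\|^2)^{1/2}$. We shall use only the following properties of $\rho$:
$$\rho^2=g(x)^2+2\langle\nabla\Psi(x),y-x\rangle+\|y-x\|^2,\qquad g(y)\le\rho,\qquad \sum w_i\|y-q_i\|^2\le\rho^2. \tag{4}$$
Define the *defect* of this step by
$$\delta=\Big(\frac{\rho^2}{2\lambda}+\ell(y)\Big)^{+}+\kappa\sum_iw_i\|F_iq_i-v_i\|^2 .$$

**Lemma 2.3.** *Let $0<\lambda\le\kappa/8$, $z\in S$, $u\in\mathcal H$ and $0\le\omega\le\min\{V^2,E_\lambda(y)\}$. Then*
$$\|y-u\|^2\le\|x-u\|^2+\lambda^2\big(E_\lambda(u)-\omega\big)-\lambda\delta+\frac{2\lambda}{\kappa}\|u-z\|^2+\frac{8V^2}{\kappa}\lambda^3. \tag{5}$$
*In particular, $\|y-z\|^2\le\|x-z\|^2+2V^2\lambda^2$.*

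**Proof.** We start from
$$\|y-u\|^2=\|x-u\|^2-\|x-y\|^2+2\langle x-y,u-y\rangle,\qquad x-y=\nabla\Psi(x)+\lambda\sum w_iF_iq_i .$$
Convexity of $\Psi$ and (4) give
$$2\langle\nabla\Psi(x),u-y\rangle\le g(u)^2-\rho^2+\|x-y\|^2.$$
Put $f_i=F_iq_i-v_i=F_iq_i-F_iz$. By inverse strong monotonicity and Young's inequality,
$$\begin{aligned}\langle f_i,u-y\rangle&=\langle f_i,z-q_i\rangle+\langle f_i,q_i-y\rangle+\langle f_i,u-z\rangle\\&\le-\frac\kappa2\|f_i\|^2+\frac1\kappa\|y-q_i\|^2+\frac1\kappa\|u-z\|^2 .\end{aligned}$$
Also $\sum w_i\langle v_i,u-y\rangle=\ell(u)-\ell(y)$. With $R=\rho^2+2\lambda\ell(y)+\lambda^2V^2$, these estimates yield
$$\|y-u\|^2\le\|x-u\|^2+\lambda^2E_\lambda(u)-R+\frac{2\lambda}\kappa\rho^2-\kappa\lambda\sum w_i\|f_i\|^2+\frac{2\lambda}\kappa\|u-z\|^2 .$$

Since $g(y)\le\rho$, we have $R\ge\lambda^2E_\lambda(y)\ge\lambda^2\omega$ and $R\ge(\rho-\lambda V)^2$. The latter implies $\rho^2\le2R+2\lambda^2V^2$. Therefore
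$$R-\frac{2\lambda}\kappa\rho^2\ \ge\ \Big(1-\frac{4\lambda}\kappa\Big)R-\frac{4V^2}\kappa\lambda^3\ \ge\ \lambda^2\omega+\frac12(R-\lambda^2\omega)-\frac{8V^2}\kappa\lambda^3 .$$
Finally, $R-\lambda^2\omega\ge(R-\lambda^2V^2)^+=(\rho^2+2\lambda\ell(y))^+$. This proves (5). The last assertion is the case $u=z$, $\omega=0$. $\square$

We write $\rho_n$, $q_{i,n}$ and $\delta_n$ for the quantities attached to the $n$th step of (1).

**Lemma 2.4.** *If $\lambda_n\to0$, $\delta_n\to0$ and $y_n\rightharpoonup\bar x$ along a subsequence, then $\bar x\in S$.*

**Proof.** Along the subsequence, $\rho_n^2\le2\lambda_n(\delta_n+|\ell(y_n)|)\to0$. Hence $g(y_n)\to0$, and $\bar x\in C$ by weak lower semicontinuity. From $\ell(y_n)\le\delta_n$ we obtain $\ell(\bar x)\le0$, so $\ell(\bar x)=0$.

Moreover, $y_n-q_{i,n}\to0$ and $F_iq_{i,n}\to v_i$, so $F_iy_n\to v_i$. Passing to the limit in
$$\kappa\|F_iy_n-F_i\bar x\|^2\le\langle F_iy_n-F_i\bar x,y_n-\bar x\rangle$$
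gives $F_i\bar x=v_i$. Now apply Lemma 2.2. $\square$

## 3. The algorithm and its exact convergence condition

From now on, $\{\lambda_n\}$ is positive and nonincreasing, $\lambda_n\to0$, $\sum\lambda_n=\infty$, and $\gamma_n\in[0,1)$. We consider two regimes:

- **(A0)** $\gamma_n=0$ for all $n$;
- **(A1)** $\gamma_n/\lambda_n\to0$ and $\sum\gamma_n=\infty$.

**Theorem 3.1.** *Assume (M) and (W), and let $\{x_n\}$ be generated by (1) from any $x_0,\nu\in\mathcal H$.*

*(i) Under (A0), $\{x_n\}$ converges weakly to a point of $S$.*

*(ii) Under (A1), $\{x_n\}$ converges strongly to $P_S\nu$.*

*If the system has a common solution, $S$ may be replaced by $\mathcal F$.*

**Proof.** Fix $z\in S$. We consider only indices so large that $\lambda_n\le\min\{1/2,\kappa/8\}$. Put $\sigma_k=2^{-2^k}$ for $k\ge0$, so that $\sigma_{k+1}=\sigma_k^2$. Define $k(n)$ by
$$\sigma_{k(n)+1}<\lambda_n\le\sigma_{k(n)}.$$

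*Step 1: a rough bound.* By Lemma 2.3 and convexity of the squared norm,
$$\|x_{n+1}-z\|^2\le(1-\gamma_n)\big(\|x_n-z\|^2+2V^2\lambda_n^2\big)+\gamma_n\|\nu-z\|^2 .$$
Apply Lemma 2.1. By (W), each value of $k(j)$ contributes at most $\Lambda$ to $\sum_j\pi_{j,n}\lambda_j^2$. It follows that
$$\|x_{n+1}-z\|^2+\|y_n-z\|^2=O(k(n)+1). \tag{6}$$
Since $\lambda_n\le\sigma_{k(n)}$, this implies $\|y_n-z\|\le\lambda_n^{-1/3}$ for all large $n$.

*Step 2: a comparison path.* Let
$$\omega_k=\min\{E_{\sigma_k}(u):\ \|u-z\|\le\sigma_k^{2/3}\}.$$
The minimum is attained, by weak compactness, at a point $z+\sigma_kh_k$ with $\|h_k\|\le\sigma_k^{-1/3}$. By (3),
$$V^2\ge\omega_k\ge\omega_{k+1}\ge0 .$$
For $k=k(n)$, put $u_n=z+\lambda_nh_k$. Then $\|u_n-z\|\le\lambda_n^{2/3}$, and (3) gives $E_{\lambda_n}(u_n)\le\omega_k$.

The key point is a matching lower bound at $y_n$. Let $\mu=\sigma_{k+3}=\sigma_{k+1}^4\le\lambda_n^4$. For large $n$, Step 1 gives
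$$\frac{\mu}{\lambda_n}\|y_n-z\|\le\mu\lambda_n^{-4/3}\le\mu^{2/3}.$$
Thus $z+(\mu/\lambda_n)(y_n-z)$ is admissible in the definition of $\omega_{k+3}$, and (3) gives $E_{\lambda_n}(y_n)\ge\omega_{k+3}$.

Now apply (5) with $u=u_n$ and $\omega=\omega_{k+3}$. For large $n$,
$$\|y_n-u_n\|^2\le\|x_n-u_n\|^2+\varepsilon_{k(n)}\lambda_n^2-\lambda_n\delta_n, \tag{7}$$
where
$$\varepsilon_k=\omega_k-\omega_{k+3}+\frac2\kappa\sigma_k^{1/3}+\frac{8V^2}{\kappa}\sigma_k .$$
The differences telescope, so $\sum_k\varepsilon_k<\infty$.

*Step 3: boundedness.* Put $D_n=\|x_n-u_n\|^2$ and $\tau_n=\big|D_{n+1}-\|x_{n+1}-u_n\|^2\big|$. Then
$$\tau_n\le2\big(\|x_{n+1}-z\|+1\big)\|u_{n+1}-u_n\| .$$
While $k(n)=k$, the points $u_n$ move monotonically along a segment of length at most $\sigma_k^{2/3}$. The jump out of this block has length at most $2\sigma_k^{2/3}$. Hence
$$\sum_{k(n)=k}\|u_{n+1}-u_n\|\le3\sigma_k^{2/3},$$
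and (6) gives $\sum\tau_n<\infty$. By (W), for all $n\ge N$,
$$\sum_{j=N}^n\pi_{j,n}\varepsilon_{k(j)}\lambda_j^2+\sum_{j=N}^n\tau_j\ \le\ r_N:=\Lambda\sum_{k\ge k(N)}\varepsilon_k+\sum_{j\ge N}\tau_j, \tag{8}$$
and $r_N\to0$. From (7),
$$D_{n+1}\le(1-\gamma_n)\big(D_n+\varepsilon_{k(n)}\lambda_n^2\big)+\gamma_n(\|\nu-z\|+1)^2+\tau_n .$$
Lemma 2.1 and (8) show that $\{x_n\}$ is bounded, and so is $\{y_n\}$.

*Step 4: proof of (ii).* Take $z=P_S\nu$. We have
$$\|x_{n+1}-u_n\|^2\le(1-\gamma_n)\|y_n-u_n\|^2+2\gamma_n\langle\nu-u_n,x_{n+1}-u_n\rangle .$$
Together with (7), this gives
$$D_{n+1}\le(1-\gamma_n)\big(D_n+\varepsilon_{k(n)}\lambda_n^2\big)+\zeta_n+\tau_n,$$
where
$$\zeta_n=2\gamma_n\langle\nu-u_n,x_{n+1}-u_n\rangle-(1-\gamma_n)\lambda_n\delta_n .$$

Fix $\eta>0$. We claim that $\zeta_n\le\eta\gamma_n$ for all large $n$. Otherwise $\zeta_n>\eta\gamma_n$ along a subsequence. On it, $\gamma_n>0$, $\delta_n=O(\gamma_n/\lambda_n)\to0$, and
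$$2\langle\nu-u_n,x_{n+1}-u_n\rangle>\eta .$$
By Lemma 2.4 we may assume that $y_n\rightharpoonup\bar x\in S$. Since $x_{n+1}-y_n\to0$ and $u_n\to z$, we obtain $2\langle\nu-z,\bar x-z\rangle\ge\eta$. This contradicts $z=P_S\nu$.

Since $\pi_{N,n}\to0$ as $n\to\infty$, Lemma 2.1 and (8) now give $\limsup D_n\le\eta+r_N$ for all large $N$. Hence $D_n\to0$ and $x_n\to z$.

*Step 5: proof of (i).* Here $x_{n+1}=y_n$ and $\pi_{j,n}=1$. By (7) and (8), $D_{n+1}-D_n+\lambda_n\delta_n$ is bounded above by a nonnegative summable sequence. Consequently $\sum\lambda_n\delta_n<\infty$, and $\|x_n-z\|$ converges for every $z\in S$.

By boundedness, $\|x_{n+1}-Tx_n\|=O(\lambda_n)$. Thus (2) gives
$$g(x_n)^2\le\|x_n-z\|^2-\|x_{n+1}-z\|^2+O(\lambda_n)\to0 .$$

Let $x_{n_l}\rightharpoonup c$. Then $c\in C$, and it remains to show that $c\in S$. Put
$$t_l=\Big(\frac1l+\sum_{j\ge n_l}\lambda_j\delta_j\Big)^{1/2}\to0 .$$
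Let $m_l$ be the first index $j\ge n_l$ with $\delta_j\le t_l$; it exists because $\sum\lambda_j=\infty$. Then
$$\sum_{j=n_l}^{m_l}\lambda_j\le t_l+\lambda_{m_l}\to0 .$$
By Lemma 2.4 we may assume that $x_{m_l+1}\rightharpoonup z'\in S$. Since $T$ is nonexpansive and $Tc=c$,
$$\|x_{m_l+1}-c\|\le\|x_{n_l}-c\|+o(1).$$
Let $D=\lim\|x_n-z'\|^2$. Expanding around $z'$, we see that the square of the left side tends to $D+\|c-z'\|^2$, while that of the right side tends to $D-\|c-z'\|^2$. Hence $c=z'\in S$, and Opial's lemma completes the proof. $\square$

The next two theorems show that (W) cannot be weakened. They require neither (A0) nor (A1). In both, $m=2$ and $w_1=w_2=1/2$.

**Theorem 3.2.** *Suppose that (W) fails. Then there are closed convex cones $C_1,C_2\subset\mathbb R^4$ and $1$-ism operators $F_1,F_2$ with $0\in\mathcal F$ such that the sequence (1) is unbounded for every $x_0$ and $\nu$.*

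**Proof.** *Step 1: narrower windows.* The sequence
$$\Sigma_n=\sum_{j\le n,\ \lambda_j\le\lambda_n^{2/3}}\pi_{j,n}\lambda_j^2$$
is unbounded. Indeed, the sum of $\pi_{j,n}\lambda_j^2$ over the indices $j\le n$ with $\sigma^{3/2}\le\lambda_j\le\sigma$ is at most $\Sigma_{n'}$, where $n'$ is the last such index. Two windows of this kind cover $[\sigma^2,\sigma]$, so a bound on $\Sigma_n$ would imply (W).

We shall choose indices $n_k$, $k\ge1$, such that $\mu_k=\lambda_{n_k}$ satisfies
$$\mu_1\le1,\qquad\mu_{k+1}\le\mu_k/16,\qquad\Sigma_{n_k}\ge5^k .$$
At each stage, $n_k$ can be taken arbitrarily large. Put
$$\eta_k=4^{-k},\qquad L_k=\mu_k^{-1/2},\qquad\alpha_k=\frac{\eta_k}{4L_k},\qquad\beta_k=\frac{\eta_k}{8k},\qquad I_k=[\mu_k,\mu_k^{2/3}].$$

*Step 2: an inverse strongly monotone operator.* Let $e_1,\dots,e_4$ be the standard basis. For $\lambda\in I_k$, set
$$X_k(\lambda)=\lambda(L_k-\alpha_k)e_1+(k-\beta_k\lambda)e_4,\qquad Y_k(\lambda)=\alpha_ke_1-\beta_k\lambda e_4 .$$
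We arrange that any two pairs among $(0,0)$ and the $(X_k(\lambda),Y_k(\lambda))$ satisfy
$$\langle X-X',Y-Y'\rangle\ge\|Y-Y'\|^2. \tag{9}$$

For two pairs with the same $k$, both sides equal $\beta_k^2(\lambda-\lambda')^2$. For comparison with $(0,0)$, note that $\alpha_k^2=\eta_k^2\mu_k/16\le\eta_k\lambda/64$ and $\lambda\le1$. Hence
$$\langle X_k(\lambda),Y_k(\lambda)\rangle-\|Y_k(\lambda)\|^2=\frac{\eta_k\lambda}8-(1+\lambda)\alpha_k^2\ge0 .$$

Suppose that $n_1,\dots,n_{k-1}$ have been chosen. For $j<k$ and $\lambda\in I_j$, the preceding inequality gives
$$\langle X_j(\lambda)-ke_4,Y_j(\lambda)\rangle-\|Y_j(\lambda)\|^2\ge k\beta_j\mu_j>0 .$$
As $\mu_k\to0$, the pairs $(X_k(\lambda'),Y_k(\lambda'))$ tend to $(ke_4,0)$ uniformly in $\lambda'\in I_k$, because $\lambda'L_k\le\mu_k^{1/6}$. So (9) holds between stage $k$ and all earlier stages once $n_k$ is large enough. This fixes the indices $n_k$.

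By (9), the map $X\mapsto2Y-X$ is well defined and nonexpansive. Kirszbraun's theorem yields a $1$-ism operator $B$ on $\operatorname{span}\{e_1,e_4\}$ with
$$B0=0,\qquad BX_k(\lambda)=Y_k(\lambda).$$
Let $\Pi$ be the orthogonal projection onto this plane, and define the $1$-ism operators
$$F_1\equiv e_3,\qquad F_2=-e_2+B\Pi .$$

*Step 3: the cones.* Put
$$a_k=(-\alpha_k,\ \eta_k,\ -1,\ 0),\qquad b_k=\big(L_k,\ 1-2\eta_k,\ \eta_k(\tfrac34-2\eta_k),\ 0\big).$$
Let $C_1$ be the closed convex cone generated by $\pm e_4$ and all the $b_k$, and let $C_2=\{e_2\}^\perp$. The third coordinate of $b_k$ is at least $\eta_k/4$, so $F_10=e_3$ has nonnegative inner product with every point of $C_1$. Also $F_20=-e_2\perp C_2$. Thus $0\in\mathcal F$.

We have
$$\langle a_j,b_k\rangle=\eta_j\Big(1-2\eta_k-\frac{L_k}{4L_j}\Big)-\eta_k\Big(\frac34-2\eta_k\Big).$$
This is zero for $j=k$. It is negative for $j<k$, since $L_k\ge4L_j$. It is nonpositive for $j>k$, since $\eta_j\le\eta_k/4$. Hence $a_k$ belongs to the polar cone of $C_1$ and is orthogonal to $b_k$ and $e_4$.

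For $\lambda\in I_k$, consider
$$u=U_k(\lambda):=\lambda(a_k+b_k)+(k-\beta_k\lambda)e_4 .$$
Then $P_1u=u-\lambda a_k$, $P_2u=u-\lambda(1-\eta_k)e_2$ and $\Pi P_2u=X_k(\lambda)$. Therefore
$$\begin{aligned}(I-\lambda F_1)P_1u&=u+\lambda\alpha_ke_1-\lambda\eta_ke_2,\\ (I-\lambda F_2)P_2u&=u-\lambda\alpha_ke_1+\lambda\eta_ke_2+\beta_k\lambda^2e_4 .\end{aligned}$$
Averaging gives
$$G_\lambda U_k(\lambda)=U_k(\lambda)+\tfrac12\beta_k\lambda^2e_4\qquad(\lambda\in I_k). \tag{10}$$

*Step 4: escape.* Suppose that $\{x_n\}$ is bounded. Choose $M$ bounding $\|\nu\|$ and all $\|x_n\|$ and $\|y_n\|$, and take $k\ge M+2$. The set $J=\{j\le n_k:\lambda_j\in I_k\}$ is an interval of integers ending at $n_k$. Put $u_j=U_k(\lambda_j)$ for $j\in J$, and $u_{n_k+1}=u_{n_k}$.

Since $\|a_k+b_k\|\le2L_k$ and $\lambda_jL_k\le1$, we have
$$\|u_j\|\le2k,\qquad\sum_{j\in J}\|u_{j+1}-u_j\|\le3,\qquad\langle y_j-u_j,e_4\rangle\le-1 .$$
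The operator $G_{\lambda_j}$ is nonexpansive, so (10) gives
$$\|y_j-u_j-\tfrac12\beta_k\lambda_j^2e_4\|\le\|x_j-u_j\| .$$
Squaring, we obtain $\|y_j-u_j\|^2\le\|x_j-u_j\|^2-\beta_k\lambda_j^2$.

Each $u_j$ is within $3k$ of $\nu$ and of every $x_n$. Thus $D_j=\|x_j-u_j\|^2$ satisfies
$$D_{j+1}\le(1-\gamma_j)(D_j-\beta_k\lambda_j^2)+9k^2\gamma_j+6k\|u_{j+1}-u_j\| .$$
Lemma 2.1 gives $\beta_k\Sigma_{n_k}\le9k^2+18k\le18k^2$. Hence $5^k\le144k^34^k$, which is false for large $k$. $\square$

In infinite dimensions, linear data suffice.

**Theorem 3.3.** *Suppose that (W) fails. Then there are closed subspaces $C_1,C_2\subset\ell^2$ and continuous affine $\frac12$-ism operators $F_1,F_2$ with $0\in\mathcal F$ such that the sequence (1), with $x_0=\nu=0$, is unbounded.*

**Proof.** Fix $M\ge1$. We first construct a system in $\mathbb R^3$ whose orbit leaves the ball of radius $M$ about the origin.

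The windows with $\sigma>1/2$ involve only finitely many indices in total. Hence there are $\sigma\le1/2$ and an interval of integers $J$, with last element $n$, such that
$$\sigma^2\le\lambda_j\le\sigma\quad(j\in J),\qquad\sum_{j\in J}\pi_{j,n}\lambda_j^2>84M^2 .$$
Put $c=\sqrt{1-\sigma^2}$, $\beta=1/(14M)$ and $\theta=\beta\sigma/c^2$, so that $\theta\le2\beta\sigma\le1$. In coordinates $(s,t,r)$, define
$$v_{1,2}=(-\sigma,\pm c,0),\qquad C_i=\{v_i\}^\perp,\qquad B(s,t,r)=(\theta^2s+\theta r,\ 0,\ \theta^2r-\theta s),$$
and $F_i=v_i+B$. Then $0\in\mathcal F$. Moreover $B$ is $\frac12$-ism, because
$$\|Bx\|^2=(\theta^2+\theta^4)(s^2+r^2)\le2\langle Bx,x\rangle .$$

Here $T(s,t,r)=(c^2s,\sigma^2t,r)$ and $G_\lambda=(I-\lambda F)T$. The first and third coordinates of $G_\lambda(s,t,r)$ are therefore
$$s'=(1-\lambda\theta^2)c^2s-\lambda\theta r+\lambda\sigma,\qquad r'=(1-\lambda\theta^2)r+\lambda\beta\sigma s .$$
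Direct computation gives
$$r'+\frac{\lambda\beta}\sigma s'=r+\frac{\lambda\beta}\sigma s+\beta\lambda^2-\Big(\lambda\theta^2+\frac{\lambda^2\beta\theta}\sigma\Big)r-\lambda^2\beta^2\theta s .$$
If $\lambda\ge\sigma^2$ and $|r|,|s|\le M$, the last two terms together have absolute value at most $7M\beta^2\lambda^2=\beta\lambda^2/2$.

Suppose that the orbit $x_j=(s_j,t_j,r_j)$ stays in the ball of radius $M$. Then $Q_j=r_j+\lambda_j\beta s_j/\sigma$ satisfies
$$Q_{j+1}\ge(1-\gamma_j)\Big(Q_j+\frac\beta2\lambda_j^2\Big)-\beta M\,\frac{\lambda_j-\lambda_{j+1}}\sigma\qquad(j\in J).$$
Also $|Q_j|\le(1+\beta)M$ for $j\ge\min J$. Lemma 2.1, applied to $-Q_j$, yields
$$\frac\beta2\sum_{j\in J}\pi_{j,n}\lambda_j^2\le2(1+\beta)M+\beta M\le3M .$$
The sum is thus at most $84M^2$, a contradiction.

Now take these systems for $M=4^k$, $k\ge1$. In the $k$th system multiply $v_1$ and $v_2$ by $2^{-k}$, which multiplies its orbit by $2^{-k}$. The Hilbert direct sum of the resulting systems has all the stated properties, since the $k$th component of its orbit leaves the ball of radius $2^k$. $\square$

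**Corollary 3.4.** *Let $\dim\mathcal H\ge4$ and assume (A0) or (A1). The following are equivalent:*

*(a) condition (W) holds;*

*(b) for every system satisfying (M), every choice of weights and all $x_0,\nu$, the sequence (1) converges weakly to a point of $S$ under (A0), and strongly to $P_S\nu$ under (A1);*

*(c) the sequence (1) is bounded for every system with $m=2$, equal weights and $\mathcal F\ne\emptyset$, and for all $x_0,\nu$.*

**Proof.** Theorem 3.1 gives (a)$\Rightarrow$(b), and Lemma 2.2 gives (b)$\Rightarrow$(c). For (c)$\Rightarrow$(a), write $\mathcal H=\mathbb R^4\oplus\mathcal H'$ and extend the example of Theorem 3.2 by taking the sets $C_i\times\mathcal H'$ and the operators $F_i\oplus0$. $\square$

**Remark 3.5.** Our arguments use the monotonicity of the steps and the fact that the weights are fixed. We make no claim of necessity in dimensions below four, or for the smaller class of gradient operators.

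## 4. Applications

### 4.1. Explicit step sizes

**Corollary 4.1.** *(i) Under (A0), condition (W) holds whenever $\lambda_n=O((n\log n)^{-1/2})$. For*
$$\lambda_n=(n+2)^{-1/2}(\log(n+2))^{-p},\qquad p\ge0,$$
*it holds if and only if $p\ge1/2$.*

*(ii) Condition (W) holds whenever $\lambda_n^2=O(\gamma_n)$. For $\lambda_n=(n+2)^{-b}$ and $\gamma_n=(n+2)^{-a}$ with $0<b<a\le1$, it holds if and only if $a\le2b$.*

**Proof.** (i) Suppose that $\lambda_j=O((j\log j)^{-1/2})$. The indices with $\lambda_j\ge\sigma^2$ satisfy $j\le K\sigma^{-4}$ for some constant $K$. In the window $[\sigma^2,\sigma]$, the indices $j\le\sigma^{-2}$ contribute at most $2$. The others contribute
$$O\Big(\sum_{\sigma^{-2}<j\le K\sigma^{-4}}\frac1{j\log j}\Big)=O(1).$$
If $p<1/2$ and $n$ is large, all $j\in[n^{3/4},n]$ belong to the window with $\sigma=\sqrt{\lambda_n}$. Their contribution is of order $(\log n)^{1-2p}$, which is unbounded.

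(ii) The first assertion follows from $\sum_{j\le n}\gamma_j\pi_{j,n}\le1$, and it covers the case $a\le2b$. Suppose that $a>2b$ and $n$ is large. The indices $n-n^a/2\le j\le n$ belong to the window with $\sigma=\sqrt{\lambda_n}$, and for them $\pi_{j,n}$ is bounded away from zero. Their contribution is of order $n^{a-2b}$. $\square$

In both families the endpoint is admissible. At $p=1/2$ the steps are not square summable, and at $a=2b$ the condition $\lambda_n^2=o(\gamma_n)$ fails.

### 4.2. Hybrid steepest descent with split constraints

Let $A_i:\mathcal H\to\mathcal K_i$ be linear operators into real Hilbert spaces with $\|A_i\|\le1$, and let $Q_i\subset\mathcal K_i$ be nonempty closed convex sets. In this subsection, put
$$C=\bigcap_iA_i^{-1}(Q_i),\qquad T=I-\sum_iw_iA_i^*(I-P_{Q_i})A_i .$$
The next result needs neither strong monotonicity of $F$, as in [17], nor a zero of $F$ in $C$, as in [9,16].

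**Theorem 4.2.** *Let $F$ be inverse strongly monotone, and suppose that*
$$0\in Fz^\circ+\sum_iA_i^*N_{Q_i}(A_iz^\circ)\quad\text{for some }z^\circ\in C.$$
*If (W) holds, the sequence*
$$x_{n+1}=\gamma_n\nu+(1-\gamma_n)(I-\lambda_nF)Tx_n$$
*converges weakly to a point of $S=VI(F,C)$ under (A0), and strongly to $P_S\nu$ under (A1). If (W) fails, it is unbounded for some such problem in $\mathbb R^4$ with $m=2$ and $A_1=A_2=I$.*

**Proof.** Take $g(x)^2=\sum w_i\operatorname{dist}(A_ix,Q_i)^2$, $\Psi=g^2/2$ and $F_i=F$. Again $g$ is convex and $T=I-\nabla\Psi$. The gradient $\nabla\Psi$ is $1$-Lipschitz, so $T$ is nonexpansive. For $z\in C$,
$$\|\nabla\Psi(x)\|\le g(x),\qquad\langle\nabla\Psi(x),x-z\rangle\ge g(x)^2,$$
which gives (2). The bound $\ell\ge-Vg$ and the description of $S$ follow as in Lemma 2.2.

Put $y=(I-\lambda F)Tx$ and $q_i=Tx$, and define $\rho$ by the identity in (4). The descent lemma gives $g(y)^2\le\rho^2$. Moreover,
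$$\rho^2=\|y-Tx\|^2+g(x)^2-\|\nabla\Psi(x)\|^2\ge\|y-Tx\|^2 .$$
Thus (4) holds, and the proofs of Lemmas 2.3 and 2.4 and of Theorem 3.1 apply unchanged.

For the converse, repeat the construction of Theorem 3.2 with $L_k-\alpha_k/2$ in place of $L_k-\alpha_k$ in the definition of $X_k$. The comparison with $(0,0)$ only improves, and the other checks of (9) are the same. Now $\Pi TU_k(\lambda)=X_k(\lambda)$. Hence, for $F=(F_1+F_2)/2$, the nonexpansive operator $(I-\lambda F)T$ satisfies (10), and Step 4 applies. $\square$

### 4.3. The explicit quadratic penalty method

**Corollary 4.3.** *Let $F$ be inverse strongly monotone and satisfy (M) with respect to $C_1,\dots,C_m$, and let $0<\tau<1$. Replace $y_n$ in (1) by*
$$y_n=x_n-\tau\sum_iw_i(x_n-P_ix_n)-\lambda_nFx_n .$$
*If (W) holds, conclusions (i) and (ii) of Theorem 3.1 remain valid. If (W) fails, the iterates are unbounded for some such problem in $\mathbb R^4$.*

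**Proof.** Give $C_i$ the weight $\tau w_i$ and the operator $0$. Add the set $\mathcal H$, with weight $1-\tau$ and operator $F/(1-\tau)$. The iteration is then an instance of (1), so Theorem 3.1 applies.

In the example of Theorem 3.2 we have $F_iP_i=F_i$. For $F=\tau(F_1+F_2)/2$, the present update is therefore $(1-\tau)I+\tau G_\lambda$. For $\lambda\in I_k$ it is nonexpansive and moves $U_k(\lambda)$ by $\frac\tau2\beta_k\lambda^2e_4$. Step 4 of that proof gives $\tau5^k\le144k^34^k$ for a bounded orbit, which again fails for large $k$. $\square$
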